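# Closest Grid Points on the Standard Simplex: A Proof by One Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze, Gollowitzer and Yıldırım showed that rounding up the largest fractional parts takes a point of the standard simplex to a closest point of the regular grid, for a class of norms containing all $\ell^p$-norms. We prove this for every norm that is invariant under permutations of the coordinates. The proof has one exchange step, justified by the fact that a convex function on an interval is largest at an endpoint. For the same norms, a short induction expresses the maximin distance to the grid as a finite maximum. Their asymptotic bounds for finite $p\ge1$ and their exact values for $p\in\{1,2,\infty\}$ follow from this formula.

**Keywords** Rounding · regular grid · permutation-invariant norm · proximal point · maximin distance

## 1 Introduction

### 1.1 Motivations and Paper Organization

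A common way to discretize an optimization problem over the standard simplex

$$\Delta^n=\Big\{\mathbf x\in\mathbb R^n_+:\sum_{i=1}^n x_i=1\Big\}$$

is to keep only the regular grid $\Delta^n_r$ of points whose coordinates are multiples of $1/r$. One then wants to know which grid point is closest to a given point, and how far away it can be.

The main theorem of Bomze, Gollowitzer and Yıldırım [2, Thm. 1] answers the first question. It says that rounding by largest fractional parts gives a closest grid point for every norm of the form

$$\|\mathbf x\|=\varphi\Big(\sum_{i=1}^n\psi(|x_i|)\Big),\tag{1}$$

where $\varphi$ and $\psi$ are strictly increasing on $\mathbb R_+$ and

$$1+\psi(t)\le\psi(1+t),\qquad \psi(|1-t|)<1+\psi(t)\qquad\text{for all }t>0.\tag{2}$$

Their proof has two stages. The first confines each coordinate of a closest point to two neighbouring values, and the second decides between these values. The maximum norm receives a separate proof [2, Thm. 2].

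The rule is known in apportionment as Hamilton's method [1]. For the Euclidean norm it corresponds to the closest-point algorithm for the root lattice $A_{n-1}$ [4, Chap. 20]; see also [8]. Niemeyer and Niemeyer [7, Sec. 6] attribute its optimality for sums of convex functions to Pólya, and for $\ell^p$-norms to Birkhoff. Their own proof establishes an optimality criterion in terms of increasing marginal costs, identifies the smallest of these costs, and reaches $p=\infty$ by a limit. It uses convexity of $\psi$, which is not among the hypotheses above.

The closest work is the 2026 version of the paper by Cont and Heidari [3, Thm. 3.9, Cor. 3.10]. It covers all norms invariant under permutations and sign changes, and hence both theorems of [2]. Their proof keeps the two stages, supports them by two lemmas on weak majorization, analyses ties, and passes to norms by the Ky Fan dominance principle.

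We instead move a competing grid point directly towards the rounded point. All we need to know about the rounding error is that its coordinates differ by at most one. This makes the first stage, the analysis of ties and the separate treatment of $p=\infty$ unnecessary, and no optimality criterion or majorization theorem is used.

The ingredients are classical. Moving two coordinates towards each other is the transfer operation of majorization theory [6, Sec. 2.19]. Unit transfers appear in [2,3,7] and as the tightening steps of Frank and Murota [5], and reflections are the standard tool for Voronoi cells of root lattices [4, Chap. 21]. Our contribution is the reduction of the whole theorem to one such step.

Section 2 contains the complete proof of the main theorem. Section 3 answers the second question for all permutation-invariant norms, and Section 4 recovers the values for $\ell^p$-norms found in [2].

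### 1.2 Notation

Throughout, $n$ and $r$ are positive integers, and $\mathbf e_1,\dots,\mathbf e_n$ are the standard unit vectors of $\mathbb R^n$. We write $\mathbb N^n_r$ for the finite set of nonnegative integer vectors with coordinate sum $r$, so that $\Delta^n_r=\frac1r\mathbb N^n_r$. A norm is *permutation-invariant* if permuting the coordinates of a vector never changes its norm. Every norm of the form (1) is permutation-invariant, and so is the maximum norm.

## 2 The Rounding Rule

Let $\mathbf x\in\Delta^n$ and $\mathbf y=r\mathbf x$. The fractional parts $s_i=y_i-\lfloor y_i\rfloor\in[0,1)$ add up to the integer $k=r-\sum_i\lfloor y_i\rfloor$, and $0\le k<n$. Select $k$ indices with the largest fractional parts, breaking ties arbitrarily. Put $m_i=\lfloor y_i\rfloor+1$ for the selected indices and $m_i=\lfloor y_i\rfloor$ for the others. Then $\mathbf m\in\mathbb N^n_r$, and the rounding error $\mathbf d=\mathbf y-\mathbf m$ satisfies

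$$d_j-d_i\le1\qquad\text{for all }i,j.\tag{3}$$

Indeed, if $i$ is selected and $j$ is not, then $d_j-d_i=1+s_j-s_i\le1$. Otherwise $d_j-d_i\le s_j-s_i<1$.

**Theorem 1** *For every $\mathbf x\in\Delta^n$ and every permutation-invariant norm on $\mathbb R^n$, the point $\frac1r\mathbf m$ is a closest point of $\Delta^n_r$ to $\mathbf x$.*

*Proof* By homogeneity, it suffices to show that $\mathbf m$ minimizes $\|\mathbf y-\mathbf u\|$ over $\mathbf u\in\mathbb N^n_r$. Take a minimizer $\mathbf u$ for which $\|\mathbf u-\mathbf m\|_1$ is least, and suppose that $\mathbf u\ne\mathbf m$. As both vectors have sum $r$, there are indices $i,j$ with $u_i\le m_i-1$ and $u_j\ge m_j+1$. For $\mathbf w=\mathbf y-\mathbf u$, inequality (3) gives

$$\delta:=w_i-w_j\ \ge\ (d_i+1)-(d_j-1)\ \ge\ 1 .$$

The convex function $g(t)=\|\mathbf w-t(\mathbf e_i-\mathbf e_j)\|$ satisfies $g(\delta)=g(0)$, because taking $t=\delta$ just interchanges $w_i$ and $w_j$. Since $1\in[0,\delta]$, we get $g(1)\le g(0)$. Thus $\mathbf u+\mathbf e_i-\mathbf e_j\in\mathbb N^n_r$ is also a minimizer, and its $\ell^1$-distance to $\mathbf m$ is smaller by two. This contradicts the choice of $\mathbf u$. $\square$

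This proves Theorems 1 and 2 of [2] in full.

*Remark* Before rescaling by $r$, the argument in [2] also applies to functions (1) that satisfy the stated conditions on $\varphi,\psi$ but are not norms. The exchange above covers this variant too, since only $g(1)\le g(0)$ needs another justification. As $\mathbf d$ has sum zero, (3) gives $|d_l|<1$ for all $l$. Hence $a=w_i$ and $b=-w_j$ are positive, with $a+b\ge1$, and we need

$$\psi(|1-a|)+\psi(|1-b|)\le\psi(a)+\psi(b).$$

If $a,b\le1$, this follows from $1-a\le b$ and $1-b\le a$. If, say, $a>1$, add the first inequality of (2) at $t=a-1$ to the second at $t=b$.

## 3 The Maximin Distance to the Regular Grid

From now on let $n\ge2$. The maximin distance for a given norm is

$$A(n,r)=\sup_{\mathbf x\in\Delta^n}\ \min_{\mathbf z\in\Delta^n_r}\|\mathbf x-\mathbf z\|.$$

For integers $1\le k<v\le n$, define the following vector with coordinate sum zero:

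$$\mathbf h(k,v)=\Big[\underbrace{\tfrac kv-1,\dots,\tfrac kv-1}_{k},\ \underbrace{\tfrac kv,\dots,\tfrac kv}_{v-k},\ \underbrace{0,\dots,0}_{n-v}\Big]^\top .$$

For $v=n$ these are the familiar holes of the lattice $A_{n-1}$ [4, Chap. 21], which Reznik [8] used to compute covering radii. For $\ell^p$-norms with $1<p<\infty$, the next formula is implicit in the parametric analysis of [2, Lemmas 1–3]. We replace that analysis by an induction.

**Theorem 2** *For $n\ge2$ and every permutation-invariant norm on $\mathbb R^n$, we have $A(n,r)=H/r$, where*

$$H=\max\{\|\mathbf h(k,v)\|:\ 1\le k\le r,\ k<v\le n\}.$$

*Proof* For $k$ and $v$ in this range, the point $\mathbf y=(r-k)\mathbf e_1+\frac kv(\mathbf e_1+\dots+\mathbf e_v)$ lies in $r\Delta^n$. If the first $k$ indices are selected, its rounding error is $\mathbf h(k,v)$. So Theorem 1 gives $A(n,r)\ge H/r$.

For the converse, put $\omega(\mathbf d)=\max_l d_l-\min_l d_l$. Every rounding error has sum zero, has at most $r$ negative coordinates, and satisfies $\omega(\mathbf d)\le1$ by (3). It therefore suffices to prove

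$$\|\mathbf d\|\le H\,\omega(\mathbf d)$$

for all $\mathbf d\in\mathbb R^n$ with sum zero and at most $r$ negative coordinates.

We use induction on the number $v$ of nonzero coordinates, the case $\mathbf d=\mathbf 0$ being clear. If $\mathbf d\neq\mathbf 0$, the number $k$ of negative coordinates satisfies $1\le k\le r$ and $k<v$. Let $\mathbf h$ be the permutation of $\mathbf h(k,v)$ with the same sign pattern as $\mathbf d$, and put

$$\lambda=\min\{d_l/h_l: d_l\ne0\}>0,\qquad \mathbf d'=\mathbf d-\lambda\mathbf h .$$

Then $\mathbf d'$ has sum zero. In passing from $\mathbf d$ to $\mathbf d'$, the positive coordinates decrease by $\lambda\frac kv$ and the negative ones increase by $\lambda(1-\frac kv)$. None of them crosses zero, and at least one reaches it. Hence $\omega(\mathbf d')=\omega(\mathbf d)-\lambda$, and the induction hypothesis yields

$$\|\mathbf d\|\le\|\mathbf d'\|+\lambda\|\mathbf h\|\le H\big(\omega(\mathbf d)-\lambda\big)+\lambda H=H\,\omega(\mathbf d).\qquad\square$$

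## 4 Asymptotic and Exact Values for the Maximin Distance

Write $A_p(n,r)$ for the maximin distance in the $\ell^p$-norm. For $1\le p<\infty$ we have

$$\|\mathbf h(k,v)\|_p^p=k\,\beta_p\big(\tfrac kv\big),\qquad\text{where }\ \beta_p(t)=(1-t)\big[(1-t)^{p-1}+t^{p-1}\big].\tag{4}$$

We first recover [2, Thms. 4–6], using the same upper bounds on $\beta_p$ as in that paper.

**Corollary 1** *For fixed $r$ and $1\le p<\infty$, with $\frac1q=1-\frac1p$, the following limit exists and satisfies*

$$r^{-1/q}\le\lim_{n\to\infty}A_p(n,r)\le 2^{1/p}\,r^{-1/q}.$$

*For $p\ge2$, the first inequality is an equality.*

*Proof* By Theorem 2 and (4), $A_p(n,r)$ is nondecreasing in $n$. On $(0,1)$ we have $\beta_p\le2$, and $\beta_p\le1$ if $p\ge2$. Since $k\le r$, it follows that $A_p(n,r)^p$ is at most $2r^{1-p}$, and at most $r^{1-p}$ if $p\ge2$. For $n>r$, the choice $(k,v)=(r,n)$ gives $A_p(n,r)^p\ge r^{1-p}(1-\frac rn)^p$, and this bound tends to $r^{1-p}$. $\square$

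Finally we obtain the exact values treated in [2, Thms. 7–9]; compare also [8, Prop. 2].

**Corollary 2** *For $n\ge2$ and $\kappa=\min\{r,\lfloor n/2\rfloor\}$,*

$$A_1(n,r)=\frac{2\kappa(n-\kappa)}{rn},\qquad A_2(n,r)=\frac1r\sqrt{\frac{\kappa(n-\kappa)}{n}},\qquad A_\infty(n,r)=\frac1r\Big(1-\frac1n\Big).$$

*Proof* By (4), both $\frac12\|\mathbf h(k,v)\|_1$ and $\|\mathbf h(k,v)\|_2^2$ equal $k(1-\frac kv)$. Over the range in Theorem 2, this is largest at $v=n$ and $k=\kappa$. Further, $\|\mathbf h(k,v)\|_\infty=\max\{\frac kv,1-\frac kv\}\le1-\frac1n$, with equality at $(k,v)=(1,n)$. $\square$

In particular, $A_1(n,r)=2(1-\frac rn)>1$ for $n>2r$. For fixed $r$, this tends to $2$, the $\ell^1$-diameter of the simplex, as $n\to\infty$.
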